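\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\T{\mathsf{T}}
\def\cL{\mathcal{L}}

\title{Gradient Equilibrium Beyond Restorative Losses: \\ An Exact Condition and Optimal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Angelopoulos, Jordan, and Tibshirani proved that online gradient descent with a constant step size drives the average gradient to zero when every loss is \emph{restorative}. We give a weaker sufficient condition, and show that for convex Lipschitz losses it is also necessary. On any individual sequence of such losses, gradient descent reaches gradient equilibrium if and only if some sequence of sublinear growth does, even one chosen in hindsight. Equivalently, the losses need only be restorative on average over long windows. If a bounded comparator keeps its gradient sums below $D \leq T$, then gradient descent has error $O(\sqrt{(1+D)/T})$, and in two or more dimensions no online algorithm has a better rate. We also show that gradient descent succeeds on every class of convex Lipschitz losses on which any online algorithm succeeds. Finally, for convex $\beta$-smooth losses, we improve the rate under the weakest restorative condition from $1/\sqrt{T}$ to $1/T$ in every dimension, for all step sizes below the sharp threshold $2/\beta$.
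\end{abstract}

\section{Introduction}

Many goals in sequential prediction ask that errors cancel over time. A forecaster should be unbiased, a quantile estimate should cover at its nominal frequency, and residuals should be uncorrelated with features. Angelopoulos, Jordan, and Tibshirani \cite{AJT25} expressed all of these as one requirement, \emph{gradient equilibrium}, and showed that online gradient descent meets it with no stochastic assumptions on the data.

Their theorem assumes that in every round, the negative gradient points inward everywhere outside of a ball. This can fail because of a single recurring outlier, while gradient descent continues to work. Later papers characterized the \emph{classes} of losses on which \emph{some} algorithm succeeds \cite{LHJT26,ZZP26}. That leaves open a basic question about the method used in practice: on which loss sequences does gradient descent reach equilibrium? We answer this question for convex Lipschitz losses.

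The rest of this section describes the results and earlier work. Section \ref{sec:gd} contains the exact condition, matching upper and lower bounds, and examples. Section \ref{sec:smooth} derives fast rates for smooth losses, Section \ref{sec:steps} covers varying step sizes, and Section \ref{sec:disc} concludes. Constraints are treated in Appendix \ref{app:constr}.

\subsection{Gradient equilibrium}

Let $\ell_t : \R^d \to \R$, $t = 1,2,3,\dots$ be subdifferentiable losses, and let $g_t(\theta)$ denote a subgradient of $\ell_t$ at $\theta$. For nonconvex losses this means a regular subgradient, as in \cite{AJT25}. All norms are Euclidean. If $\ell_t$ is $L$-Lipschitz, then $\|g_t(\theta)\| \leq L$.

\begin{definition}[\cite{AJT25}]
A sequence $\theta_t$, with subgradients $g_t(\theta_t)$, attains \emph{gradient equilibrium} (GEQ) if
\[
\bar g_T = \frac{1}{T} \sum_{t=1}^T g_t(\theta_t) \to 0, \quad \text{as $T \to \infty$}.
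\]
It is \emph{slowly growing} if $\|\theta_t\| = o(t)$.
\end{definition}

Online gradient descent (GD) with step size $\eta > 0$ is the iteration
\begin{equation}
\label{eq:gd}
\theta_{t+1} = \theta_t - \eta g_t(\theta_t), \qquad \text{for which} \quad \bar g_T = \frac{\theta_1 - \theta_{T+1}}{\eta T}.
\end{equation}
So GD attains GEQ exactly when its own iterates are slowly growing. Our main result, Proposition \ref{prop:main}, removes the algorithm from this criterion:
\begin{quote}\it
For convex Lipschitz losses, gradient descent attains gradient equilibrium if and only if some slowly growing sequence does.
\end{quote}
The competing sequence may depend on all future losses and may change arbitrarily from round to round. Table \ref{tab:summary} lists this result along with the accompanying rates.

\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{1.75in}p{1.75in}p{2.3in}}
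\toprule
Losses & Result in \cite{AJT25} & This paper \\
\midrule
Lipschitz & GEQ if each loss is restorative & GEQ if restorative after a balanced tilt (Proposition \ref{prop:tilt}) \\
Convex, Lipschitz & Sufficient condition & Necessary and sufficient condition (Proposition \ref{prop:main}) \\
Convex, Lipschitz, comparator gradient sums at most $D$ & $O(1/\sqrt{T})$ if restorative, which implies $D = 0$ & $O(\sqrt{(1+D)/T})$, optimal among online algorithms (Corollary \ref{cor:rate}, Proposition \ref{prop:lower}) \\
Convex, smooth, restorative with zero curvature & $O(1/\sqrt{T})$ if also Lipschitz & $O(1/T)$ for $\eta < 2/\beta$, Lipschitz or not (Proposition \ref{prop:smooth}) \\
\bottomrule
\end{tabular}
\caption{\it Guarantees for constant-step gradient descent in dimension $d \geq 2$. Rates refer to $\|\bar g_T\|$, with bounded horizons and bounded comparators.}
\label{tab:summary}
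\end{table}

\subsection{Comparison to restorativity}

A loss is \emph{$(h,0)$-restorative}, or restorative with horizon $h$ and zero curvature, if $g(\theta)^\T \theta \geq 0$ for all $\|\theta\| > h$ and all subgradients $g(\theta)$. This is the weakest of the restorative conditions in \cite{AJT25}. Their Proposition 5 states that if each $\ell_t$ is $L$-Lipschitz and $(h_t,0)$-restorative, with $h_t$ nondecreasing, then GD satisfies
\begin{equation}
\label{eq:ajt}
\|\bar g_T\| \leq \frac{2\|\theta_1\|}{\eta T} + \sqrt{\frac{L^2}{T} + \frac{2Lh_T}{\eta T}}.
\end{equation}
Their Propositions 4, 6, and 7 give the rate $1/T$ for a constant horizon, if $d = 1$ or if $g(\theta)^\T\theta$ has a sufficiently large positive lower bound. Two examples indicate what an exact condition has to look like.

\paragraph{Example 1: individual rounds do not matter.}
Let $\ell_t(\theta) = |\theta| + 2(-1)^t \theta$. No loss here is restorative, and none has a stationary point. No algorithm can attain GEQ on all sequences built from these two losses. Yet on the alternating sequence the constant choice $\theta = 0$ attains GEQ, and by our results so does GD.

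\paragraph{Example 2: averages from time one are not enough.}
Let $\ell_t(\theta) = \theta/2$ when $4^k < t \leq 2 \cdot 4^k$ for some integer $k \geq 0$, and $\ell_t(\theta) = |\theta|$ otherwise. The origin minimizes $\sum_{t \leq T} \ell_t$ for every $T$. But along any sequence, the gradients in the $k$th linear stretch add up to $4^k/2$, so GEQ is impossible. A similar obstruction appears in \cite{ZZP26} for constrained problems.

\medskip
The exact condition lies between the two. It averages over the most recent $\rho T$ rounds, for each fixed $\rho$.

\subsection{Related work}

\subsubsection{Historical roots}

Driving an average of vectors to zero is a case of Blackwell approachability \cite{Bla56}. Several of our arguments have classical antecedents. Lemma \ref{lem:abel} is a discrete relative of Tanaka's estimate for the Skorokhod problem in a convex domain \cite{Tan79}, which C\'epa extended to monotone operators \cite{Cep98}. There too, integration by parts bounds a squared distance by the uniform size of a perturbation. Testing stability on a rescaled, averaged vector field is the idea behind the Borkar--Meyn criterion in stochastic approximation \cite{BM00}. Corollary \ref{cor:ergodic} is an analog of Pazy's theorem on the escape velocity of a nonexpansive map \cite{Paz71}. Our lower bounds use Spencer's device of presenting a direction orthogonal to the current sum \cite{Spe77}.

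\subsubsection{Recent developments}

The theory in \cite{AJT25} grew out of online conformal prediction \cite{GC21,ACT23}. For quantile losses, \cite{RKR25} bound the GD iterates by $O(\sqrt{T})$ in the presence of group features, and \cite{LDO26} derive coverage from linearized regret. Restorative analyses have been extended to momentum \cite{RZT26}, and to stochastic data for which restorativity holds in conditional expectation \cite{GT26}. All of these give sufficient conditions.

The closest results are those of Lee, Haghtalab, Jordan, and Tibshirani \cite{LHJT26} and of Zhang et al.\ \cite{ZZP26}. The former identify Blackwell's condition as the criterion for GEQ to be achievable against all sequences from a class. The latter give criteria of Blackwell type for a constrained learner whose adversary is restricted on windows of a fixed length, and show by example that restorativity is not necessary. These criteria cover nonconvex problems. They concern the existence of a strategy tailored to the class, and they do not determine when GD succeeds. Our characterization is for GD itself, on one sequence, with no class or window length specified. For convex losses it also shows that no tailored strategy can handle a class that GD cannot (Section \ref{sec:classes}).

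\section{Gradient descent}
\label{sec:gd}

We start with a bound that does not need convexity. We then show that for convex losses its hypothesis is necessary and its rate is optimal.

\subsection{Tilted restorative losses}

\begin{definition}
A pair $(a,b) \in \R^d \times \R_+$ is a \emph{tilt} for a loss $\ell$ if
\begin{equation}
\label{eq:tilt}
(g(\theta) - a)^\T \theta \geq -b, \quad \text{for all $\theta$ and all subgradients $g(\theta)$}.
\end{equation}
Given tilts $(a_t,b_t)$ for $\ell_t$, write $A_t = \sum_{s \leq t} a_s$. The tilts are \emph{balanced} if $\|A_T\| = o(T)$ and $\sum_{t \leq T} b_t = o(T^2)$.
\end{definition}

An $L$-Lipschitz, $(h,0)$-restorative loss has the tilt $(0,Lh)$. In general, $a_t$ is a force that may push the iterates outward in round $t$, and balance asks only that these forces cancel over time. The iterates move while the cancellation takes place, and the following lemma measures the cost of this.

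\begin{lemma}
\label{lem:abel}
Let $x_{t+1} = x_t - p_t$, and suppose $(p_t - q_t)^\T x_t \geq -c_t$ for vectors $q_t$ and numbers $c_t \geq 0$. With $Q_t = \sum_{s \leq t} q_s$,
\[
\|x_{T+1}\| \leq \|x_1\| + 2\|Q_T\| + \bigg( \sum_{t=1}^T \Big( \|p_t\|^2 + 2c_t + 2\|p_t\| \|Q_t\| \Big) \bigg)^{1/2}.
\]
\end{lemma}

\begin{proof}
Expanding each step and using the hypothesis gives
\[
\|x_{T+1}\|^2 \leq \|x_1\|^2 + \sum_{t=1}^T (\|p_t\|^2 + 2c_t) - 2\sum_{t=1}^T q_t^\T x_t.
\]
Summation by parts gives $\sum_{t \leq T} q_t^\T x_t = Q_T^\T x_{T+1} + \sum_{t \leq T} Q_t^\T p_t$. Completing the square,
\[
\|x_{T+1} + Q_T\|^2 \leq \|x_1\|^2 + \|Q_T\|^2 + \sum_{t=1}^T \Big( \|p_t\|^2 + 2c_t - 2Q_t^\T p_t \Big).
\]
Apply Cauchy--Schwarz, take square roots, and use the triangle inequality.
\end{proof}

\begin{proposition}
\label{prop:tilt}
Let each $\ell_t$ be $L$-Lipschitz, possibly nonconvex, with tilt $(a_t,b_t)$. For any $\theta_1$ and $\eta > 0$, gradient descent \eqref{eq:gd} satisfies
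\begin{equation}
\label{eq:tiltbound}
\|\bar g_T\| \leq \frac{2\|\theta_1\|}{\eta T} + \frac{2\|A_T\|}{T} + \sqrt{\frac{L^2}{T} + \frac{2}{\eta T^2} \sum_{t=1}^T b_t + \frac{2L}{T^2} \sum_{t=1}^T \|A_t\|}.
\end{equation}
Thus balanced tilts imply GEQ. More generally, if $A_T/T \to v$ and $\sum_{t \leq T} b_t = o(T^2)$, then
\begin{equation}
\label{eq:drift}
\limsup_{T \to \infty} \|\bar g_T\| \leq \|v\|.
\end{equation}
\end{proposition}

\begin{proof}
For \eqref{eq:tiltbound}, use Lemma \ref{lem:abel} with $x_t = \theta_t$, $p_t = \eta g_t(\theta_t)$, $q_t = \eta a_t$, and $c_t = \eta b_t$, followed by \eqref{eq:gd}.

For \eqref{eq:drift}, take instead $q_t = \eta(a_t - v)$ and $c_t = \eta(b_t + \|v\|\|\theta_t\|)$. Let $\mu = \limsup_T \|\theta_{T+1}\|/T \leq \eta L$. Then $\|Q_t\| = o(t)$ and $\limsup_T T^{-2}\sum_{t \leq T} 2c_t \leq \eta\|v\|\mu$. The lemma gives $\mu \leq \sqrt{\eta\|v\|\mu}$, so $\mu \leq \eta\|v\|$. By \eqref{eq:gd}, $\limsup_T \|\bar g_T\| = \mu/\eta$.
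\end{proof}

Setting $a_t = 0$ and $b_t = Lh_t$ in \eqref{eq:tiltbound} recovers \eqref{eq:ajt} with the same constants. The tilts are used only in the analysis, so the bound holds for the best choice of tilts in hindsight.

\subsection{An exact condition for convex losses}

For a convex loss, every subgradient at every point provides a tilt. Indeed, if $\ell$ is convex and $L$-Lipschitz and $a \in \partial\ell(u)$, then monotonicity of subgradients gives
\begin{equation}
\label{eq:mono}
(g(\theta) - a)^\T \theta \geq (g(\theta) - a)^\T u \geq -2L\|u\|.
\end{equation}
We also want a test that can be applied to the losses directly, without searching for tilts.

\begin{definition}
A loss sequence is \emph{restorative on average} if, for every $v \in \R^d$ and $\rho \in (0,1)$,
\begin{equation}
\label{eq:avg}
\liminf_{T \to \infty} \, \frac{1}{T} \sum_{(1-\rho)T < t \leq T} g_t(Tv)^\T v \geq 0.
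\end{equation}
\end{definition}

In words, at a point whose distance from the origin is proportional to $T$, the recent negative gradients should not push outward in aggregate. We can now state the main result.

\begin{proposition}
\label{prop:main}
Let each $\ell_t$ be convex and $L$-Lipschitz. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item Gradient descent attains GEQ for every $\eta > 0$, every $\theta_1$, and every choice of subgradients.
\item Gradient descent attains GEQ for some $\eta > 0$, some $\theta_1$, and some choice of subgradients.
\item Some slowly growing sequence $u_t$ attains GEQ, for some choice of subgradients.
\item The losses admit balanced tilts.
\item The losses are restorative on average, for some choice of subgradients (and then for every choice).
\end{enumerate}
\end{proposition}

\begin{proof}
Clearly (a) implies (b). If (b) holds, then by \eqref{eq:gd} the GD iterates are slowly growing, which gives (c). If (c) holds, then by \eqref{eq:mono} the pairs $(g_t(u_t), 2L\|u_t\|)$ are balanced tilts, which gives (d). If (d) holds, evaluate \eqref{eq:tilt} at $\theta = Tv$ and sum. With $s = \lfloor (1-\rho)T \rfloor$ and any choice of subgradients,
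\[
\frac{1}{T} \sum_{t=s+1}^T g_t(Tv)^\T v \geq \frac{(A_T - A_s)^\T v}{T} - \frac{1}{T^2} \sum_{t=1}^T b_t \to 0,
\]
which gives (e). Appendix \ref{app:main} shows that \eqref{eq:avg}, for any one choice of subgradients, implies (a).
\end{proof}

In particular, whether GD attains equilibrium on a given sequence of convex Lipschitz losses does not depend on the step size or the initialization.

\begin{remark}
Each hypothesis is needed for (c) to imply (a).
\begin{itemize}
\item \emph{Convexity.} For $\ell_t(\theta) = -\sqrt{1+\theta^2}$, the sequence $u_t = 0$ attains GEQ, but GD from $\theta_1 > 0$ has $\bar g_T \to -1$.
\item \emph{Slow growth.} For $\ell_t(\theta) = |\theta - t^2|$, the sequence $u_t = t^2$ attains GEQ, but GD has $\bar g_T \to -1$.
\item \emph{Lipschitz continuity.} Let $d = 2$ and $\ell_t(\theta) = \frac{1}{2}(t^{2/3} - x_t^\T\theta)^2$, where $x_t$ is a unit vector orthogonal to the GD iterate $\theta_t$. The slowly growing sequence $u_t = t^{2/3}x_t$ has zero gradients. But $\|\theta_{T+1}\|^2 = \|\theta_1\|^2 + \eta^2\sum_{t \leq T} t^{4/3}$, so GD fails.
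\end{itemize}
\end{remark}

\subsection{Optimal rates}

Call $u_1,\dots,u_T$ an \emph{$(h,D)$-comparator} if, for some choice of subgradients,
\[
\|u_t\| \leq h \quad \text{and} \quad \bigg\| \sum_{s=1}^t g_s(u_s) \bigg\| \leq D, \quad \text{for all $t \leq T$}.
\]
A convex $(h,0)$-restorative loss is nondecreasing along rays outside the ball of radius $h$, so it has a minimizer in that ball. For convex losses, then, the setting of \cite{AJT25} falls within the case $D = 0$.

\begin{corollary}
\label{cor:rate}
Let each $\ell_t$ be convex and $L$-Lipschitz, and suppose an $(h,D)$-comparator exists. Then gradient descent from $\theta_1 = 0$ satisfies
\begin{equation}
\label{eq:rate}
\|\bar g_T\| \leq \frac{2D}{T} + \sqrt{\frac{2LD + L^2 + 4Lh/\eta}{T}}.
\end{equation}
If $d = 1$, then also $|\bar g_T| \leq (2D + L + h/\eta)/T$.
\end{corollary}

\begin{proof}
The first bound follows from \eqref{eq:tiltbound} and \eqref{eq:mono}, with $a_t = g_t(u_t)$. For the second, suppose $\theta_{T+1} > h$, and let $s \leq T$ be the last time with $\theta_s \leq h$. For $s < t \leq T$ we have $\theta_t > u_t$, so $g_t(\theta_t) \geq a_t$. Hence $\theta_{T+1} \leq h + \eta L - \eta(A_T - A_s) \leq h + \eta L + 2\eta D$. The case $\theta_{T+1} < -h$ is symmetric.
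\end{proof}

When $d \geq 2$, a comparator with error $D/T$ thus yields error about $\sqrt{2LD/T}$ for GD. The next result shows that the square root is unavoidable for every online method. Its proof is in Appendix \ref{app:lower}.

\begin{proposition}
\label{prop:lower}
Let $d \geq 2$ and $L,h > 0$. Fix a randomized online algorithm, which may know all parameters below and may observe the past loss functions in full.
\begin{enumerate}[label=(\alph*)]
\item Let $D = nL$ for an integer $n \geq 1$, and let $T$ be a multiple of $2n$. There is a deterministic sequence of convex $L$-Lipschitz losses with an $(h,D)$-comparator on which
\[
\E\|\bar g_T\| \geq \sqrt{\frac{LD}{2T}}.
\]
This remains true if the algorithm sees $\ell_t$ before choosing $\theta_t$.
\item For every $T$, there is a deterministic sequence of convex $L$-Lipschitz losses with an $(h,0)$-comparator on which $\E\|\bar g_T\| \geq L/(2\sqrt{T})$.
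\end{enumerate}
\end{proposition}

In the regime $L + h/\eta \ll D \ll LT$, the bounds in \eqref{eq:rate} and part (a) differ by a factor of $2 + o(1)$. Gradient descent achieves this without knowing $D$, $h$, or $T$.

\subsection{Examples}

\subsubsection{Quantile losses}

The quantile loss at level $\tau$ for a score $y_t$ has subgradient $g_t(\theta) = 1\{y_t \leq \theta\} - \tau$, and GEQ says that the coverage frequency tends to $\tau$. Corollary 1 of \cite{AJT25} obtains coverage when $|y_t| = o(t)$. Substituting $v = \pm\epsilon$ in \eqref{eq:avg} gives the exact requirement.

\begin{corollary}
Gradient descent satisfies $\frac{1}{T}\sum_{t \leq T} 1\{y_t \leq \theta_t\} \to \tau$ if and only if, for all $\epsilon > 0$ and $\rho \in (0,1)$,
\[
\limsup_{T \to \infty} \frac{1}{\rho T} \sum_{(1-\rho)T < t \leq T} 1\{y_t > \epsilon T\} \leq 1-\tau
\quad \text{and} \quad
\limsup_{T \to \infty} \frac{1}{\rho T} \sum_{(1-\rho)T < t \leq T} 1\{y_t \leq -\epsilon T\} \leq \tau.
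\]
\end{corollary}

For instance, at $\tau = 0.9$, one may replace every tenth term of a bounded score sequence by an arbitrary number without losing coverage.

\subsubsection{Locally feasible losses}

Split time into blocks of length $H$, and suppose each block $I$ has a point $u_I$ with $\|u_I\| \leq h$ and $\sum_{t \in I} g_t(u_I) = 0$. This is the blockwise form of local feasibility in \cite{ZZP26}, where it is shown to be insufficient for a constrained learner in two dimensions. For an unconstrained learner and convex $L$-Lipschitz losses it is sufficient. The points $u_I$ form an $(h,LH/2)$-comparator, so GD from the origin has
\[
\|\bar g_T\| \leq \frac{LH}{T} + \sqrt{\frac{L^2(H+1) + 4Lh/\eta}{T}}.
\]
The losses constructed for Proposition \ref{prop:lower}(a) are locally feasible with $H = 2n$, so the order $L\sqrt{H/T}$ is optimal when $d \geq 2$.

\subsubsection{Stationary data}

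For stationary data we can identify the limit of the average gradient, whether or not it is zero. The proof is in Appendix \ref{app:ergodic}.

\begin{corollary}
\label{cor:ergodic}
Let $\ell_t = \ell(\cdot\,;Z_t)$, where $Z_t$ is stationary and ergodic, and each $\ell(\cdot\,;z)$ is convex and $L$-Lipschitz, with a subgradient $g(\theta;z)$ that is measurable in $z$. Let $v^\star$ be the point of least norm in the closed convex hull of $\{\E g(\theta;Z_1) : \theta \in \R^d\}$. Almost surely, gradient descent satisfies $\bar g_T \to v^\star$, while every sequence whatsoever has $\liminf_T \|\bar g_T\| \geq \|v^\star\|$. If each $\ell(\cdot\,;z)$ is bounded below, then $v^\star = 0$.
\end{corollary}

This covers unregularized quantile and logistic regression with bounded features. It needs no mixing conditions, and no moments of the response in the quantile case.

\subsection{Connections to approachability}
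\label{sec:classes}

Now let $\cL$ be a class of losses from which each $\ell_t$ is drawn. The authors of \cite{LHJT26} ask whether achievability of GEQ can be decided by checking that each loss separately has a stationary point. They note that the minimax theorem one would want for this is unavailable in general. For convex losses there is such a test, based on approximate stationary points within a common radius:
\[
\epsilon_\cL(r) = \sup_{\ell \in \cL} \, \min\big\{ \|a\| : a \in \partial\ell(u), \ \|u\| \leq r \big\}.
\]
The proof of the next result is in Appendix \ref{app:class}.

\begin{proposition}
\label{prop:class}
Let $\cL$ be a nonempty class of convex $L$-Lipschitz losses on $\R^d$. If $\epsilon_\cL(r) \to 0$ as $r \to \infty$, then gradient descent, with any constant step size, attains GEQ on every sequence from $\cL$. Otherwise, for every randomized algorithm that chooses $\theta_t$ based on $\ell_1,\dots,\ell_{t-1}$, there is a deterministic sequence from $\cL$ on which $\liminf_T \|\bar g_T\| > 0$ almost surely.
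\end{proposition}

\section{Smooth losses}
\label{sec:smooth}

Under zero curvature and $d \geq 2$, the rate $1/\sqrt{T}$ in \eqref{eq:ajt} is tight in general. For smooth losses, Proposition 8 of \cite{AJT25} leads to the rate $1/T$ under a restricted form of strong convexity. We show that ordinary convexity is enough. The reason is that for a convex $\beta$-smooth loss (one whose gradient is $\beta$-Lipschitz), zero curvature at one point forces positive curvature at another point farther out.

\begin{lemma}
\label{lem:smooth}
Let $\ell$ be convex, $\beta$-smooth, and $(h,0)$-restorative. Let $0 < \kappa < 2/\beta$ and $\gamma = 1 - \kappa\beta/2$. For every $\theta$, with $g = \nabla\ell(\theta)$,
\[
\|\theta - \kappa g\| \leq \frac{h}{\gamma} \quad \text{or} \quad g^\T\theta \geq \frac{\kappa}{2}\|g\|^2.
\]
\end{lemma}

\begin{proof}
Let $y = \theta - \kappa g$, and suppose $\gamma\|y\| > h$. Then $p = \nabla\ell(\gamma y)$ satisfies $p^\T y \geq 0$. The Baillon--Haddad inequality \cite{BH77} for convex $\beta$-smooth functions gives $\|g-p\|^2/\beta \leq (g-p)^\T(\theta - \gamma y)$. Since $\theta - \gamma y = (\kappa\beta/2)y + \kappa g$,
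\[
\frac{\|g-p\|^2}{\beta} \leq \frac{\kappa\beta}{2} g^\T y + \kappa(g-p)^\T g \leq \frac{\kappa\beta}{2} g^\T y + \frac{\|g-p\|^2}{\beta} + \frac{\kappa^2\beta}{4}\|g\|^2.
\]
Hence $g^\T y \geq -\kappa\|g\|^2/2$, which is the second alternative.
\end{proof}

\begin{proposition}
\label{prop:smooth}
Let each $\ell_t$ be convex, $\beta$-smooth, and $(h_t,0)$-restorative, with $h_t$ nondecreasing. In any dimension, gradient descent with $\eta < 2/\beta$ satisfies
\begin{equation}
\label{eq:smooth}
\|\theta_{T+1}\| \leq \max\bigg\{ \|\theta_1\|, \frac{h_T}{1 - \eta\beta/2} \bigg\},
\quad \text{and hence} \quad
\|\bar g_T\| \leq \frac{2\|\theta_1\|}{\eta T} + \frac{h_T}{(1 - \eta\beta/2)\,\eta T}.
\end{equation}
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:smooth} at $\theta_t$ with $\kappa = \eta$. The first alternative says $\|\theta_{t+1}\| \leq h_t/(1-\eta\beta/2)$, and the second says $\|\theta_{t+1}\| \leq \|\theta_t\|$. Conclude by induction and \eqref{eq:gd}.
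\end{proof}

No Lipschitz bound on the losses is used. The iterate bound is tight up to a factor $\eta\beta/2$: for $\ell_t(\theta) = \frac{\beta}{2}(\theta - (-1)^t h)^2$, the magnitude $|\theta_t|$ tends to $\eta\beta h/(2-\eta\beta)$.

For losses that are also Lipschitz, we can determine the rate at every step size. The proof is in Appendix \ref{app:threshold}.

\begin{proposition}
\label{prop:threshold}
Fix $\beta,L,h,\eta > 0$ and $\theta_1$. Uniformly over sequences of convex, $\beta$-smooth, $L$-Lipschitz, $(h,0)$-restorative losses, gradient descent satisfies
\[
\|\bar g_T\| = \begin{cases}
O(T^{-1}) & \text{if $\eta < 2/\beta$}, \\
O(T^{-2/3}) & \text{if $\eta = 2/\beta$}, \\
O(T^{-1/2}) & \text{if $\eta > 2/\beta$}.
\end{cases}
\]
If $d \geq 2$ and $\|\theta_1\|$ is large enough, then the last two orders are attained by such sequences.
\end{proposition}

\section{Arbitrary step sizes}
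\label{sec:steps}

Consider the update $\theta_{t+1} = \theta_t - \eta_t g_t(\theta_t)$. For $\eta_t = ct^{-\alpha}$ with $\alpha \in (0,1)$, Proposition 13 of \cite{AJT25} proves GEQ for restorative losses with horizons $o(t^{1-\alpha})$. The same growth scale appears in an exact condition, which also applies to increasing step sizes. The proof is in Appendix \ref{app:steps}.

\begin{proposition}
\label{prop:steps}
Let each $\ell_t$ be convex and $L$-Lipschitz, and let $\eta_t = ct^{-\alpha}$ for any $c > 0$ and real $\alpha < 1$. Gradient descent attains GEQ if and only if some sequence with $\|u_t\| = o(t^{1-\alpha})$ does.
\end{proposition}

So the exponent of the schedule determines which comparators GD can match, and the constant $c$ plays no role in the limit.

\section{Discussion}
\label{sec:disc}

For convex Lipschitz losses, we have determined the sequences on which gradient descent attains equilibrium, shown that it handles every class that any online algorithm can handle, and found the optimal error relative to a comparator chosen in hindsight. For smooth convex losses, the weakest restorative condition already gives the rate $1/T$.

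Two limitations remain. For nonconvex losses, balanced tilts are sufficient, but we do not have a necessary condition, and we have not improved the $1/T$ bounds of \cite{AJT25} in that setting. For convex losses with unbounded gradients, the comparator characterization is false as stated, and it would be interesting to find its replacement.

\appendix

\section{Proofs}

Below, $H_c$ denotes the Huber function with $H_c(0) = 0$ and $H_c'(x) = \max\{-c, \min\{x,c\}\}$.

\subsection{Proof of Proposition \ref{prop:main}}
\label{app:main}

It remains to show that (e) implies (a). We may assume $L > 0$. Fix any run of GD, and let
\[
\lambda = \limsup_{T \to \infty} \frac{\|\theta_{T+1}\|^2}{T^2} \leq \eta^2L^2.
\]
By \eqref{eq:gd}, it suffices to show that $\lambda = 0$.

Fix $\rho \in (0,1)$. Choose a finite set $N \subseteq \R^d$ such that every point of norm at most $2\eta L$ lies within distance $\rho\eta L$ of $2v$ for some $v \in N$. Let $s = \lfloor (1-\rho)T \rfloor$, and take $T$ large enough that $\|\theta_{T+1}\| \leq 2\eta LT$ and $T - s \leq 2\rho T$. Pick $v = v_T \in N$ with $\|\theta_{T+1} - 2Tv\| \leq \rho\eta LT$. Each step has length at most $\eta L$, so
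\[
e_t = \theta_t - 2Tv \quad \text{satisfies} \quad \|e_t\| \leq 3\rho\eta LT, \quad \text{for $s < t \leq T$}.
\]
Since $\theta_t - Tv = Tv + e_t$, monotonicity gives $g_t(\theta_t)^\T(Tv + e_t) \geq g_t(Tv)^\T(Tv + e_t)$, where $g_t(Tv)$ is the subgradient chosen in \eqref{eq:avg}. Therefore
\begin{align*}
g_t(\theta_t)^\T\theta_t
&= 2g_t(\theta_t)^\T(Tv + e_t) - g_t(\theta_t)^\T e_t \\
&\geq 2T g_t(Tv)^\T v - 3L\|e_t\|
\;\geq\; 2T g_t(Tv)^\T v - 9\rho\eta L^2T.
\end{align*}
Sum over $s < t \leq T$. As $N$ is finite, \eqref{eq:avg} holds uniformly over $v \in N$, and we get
\[
\sum_{t=s+1}^T g_t(\theta_t)^\T\theta_t \geq -o(T^2) - 18\rho^2\eta L^2T^2.
\]
Expanding the squared norm of each update in the window now yields
\[
\|\theta_{T+1}\|^2 \leq \|\theta_{s+1}\|^2 + \eta^2L^2T + o(T^2) + 36\rho^2\eta^2L^2T^2.
\]
Divide by $T^2$ and take the limit superior, noting that $s/T \to 1-\rho$. This gives $\lambda \leq (1-\rho)^2\lambda + 36\rho^2\eta^2L^2$. Since $1 - (1-\rho)^2 \geq \rho$, we have $\lambda \leq 36\rho\eta^2L^2$. Letting $\rho \to 0$ finishes the proof.

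\subsection{Proof of Proposition \ref{prop:lower}}
\label{app:lower}

We build the losses inductively. Once $\ell_1,\dots,\ell_t$ are fixed, the vector $m_t = \E\sum_{s \leq t} g_s(\theta_s)$ is determined, and $m_0 = 0$. Later losses are chosen using only such expectations, so the sequence is deterministic. By Jensen's inequality, $\E\|\bar g_T\| \geq \|m_T\|/T$.

\paragraph{Part (a).}
Use $T/(2n)$ phases of length $2n$. Suppose a phase starts after time $t$, and pick a unit vector $v$ orthogonal to $m_t$. In the first $n$ rounds of the phase, use the loss
\[
\ell(\theta) = (L/h) \, H_h(v^\T\theta).
\]
The algorithm's gradients in these rounds sum to $Cv$ for a bounded random scalar $C$. Choose $\sigma \in \{-1,1\}$ with $\sigma\E C \leq 0$. In the last $n$ rounds, use $\ell(\theta) = -\sigma Lv^\T\theta$. Then $m_{t+2n} = m_t + (\E C - \sigma nL)v$, so
\[
\|m_{t+2n}\|^2 \geq \|m_t\|^2 + D^2.
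\]
After all phases, $\|m_T\|^2 \geq D^2T/(2n) = LDT/2$. The argument is unaffected if the algorithm sees the current loss, because $\sigma$ is not revealed until $C$ has been determined.

The comparator plays $\sigma hv$ throughout the phase. Its gradient is $\sigma Lv$ for $n$ rounds and then $-\sigma Lv$ for $n$ rounds. Its gradient sum therefore never exceeds $D$ in norm, and returns to zero at the end of each phase.

\paragraph{Part (b).}
Pick a unit vector $v$ orthogonal to $m_{t-1}$, and $\sigma \in \{-1,1\}$ with $\P(\sigma v^\T\theta_t \geq 0) \geq 1/2$. Let $\ell_t(\theta) = L\max\{\sigma v^\T\theta + h/2, 0\}$. Every subgradient has the form $c\sigma v$ with $c \in [0,L]$, and $c = L$ when $\sigma v^\T\theta \geq 0$. Hence $\|m_t\|^2 \geq \|m_{t-1}\|^2 + L^2/4$. The comparator $u_t = -\sigma hv$ has zero gradient.

\subsection{Proof of Corollary \ref{cor:ergodic}}
\label{app:ergodic}

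Let $v = \sum_i w_i \E g(u_i;Z_1)$ be a finite convex combination. Condition \eqref{eq:tilt} is preserved under convex combinations, so by \eqref{eq:mono} the pair
\[
a_t = \sum_i w_i g(u_i;Z_t), \qquad b_t = 2L\max_i \|u_i\|
\]
is a tilt for $\ell_t$. The ergodic theorem gives $A_T/T \to v$ almost surely. Applying \eqref{eq:drift} along a countable sequence of such $v$ tending to $v^\star$ shows that GD has $\limsup_T \|\bar g_T\| \leq \|v^\star\|$ almost surely.

Next define $\psi(z) = \limsup_{r \to \infty} g(-rv^\star;z)^\T v^\star$, with $r$ ranging over the integers. Because $v^\star$ is the point of least norm in a closed convex set containing $\E g(-rv^\star;Z_1)$, we have $\E g(-rv^\star;Z_1)^\T v^\star \geq \|v^\star\|^2$. The reverse Fatou lemma then gives $\E\psi(Z_1) \geq \|v^\star\|^2$. For any $\theta$ and any subgradient $g_t(\theta)$, monotonicity gives
\[
g_t(\theta)^\T v^\star \geq g(-rv^\star;Z_t)^\T v^\star - 2L\|\theta\|/r,
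\]
and so $g_t(\theta)^\T v^\star \geq \psi(Z_t)$. By the ergodic theorem, almost surely every sequence satisfies $\liminf_T \bar g_T^\T v^\star \geq \|v^\star\|^2$. This proves the lower bound. For GD, expanding $\|\bar g_T - v^\star\|^2$ and using both bounds shows that it tends to zero.

Finally, the subgradient inequality gives $r\, g(-rv^\star;z)^\T v^\star \leq \ell(0;z) - \ell(-rv^\star;z)$. If each loss is bounded below, then $\psi \leq 0$, which forces $v^\star = 0$.

\subsection{Proof of Proposition \ref{prop:class}}
\label{app:class}

Suppose $\epsilon_\cL(r) \to 0$. For any sequence from $\cL$, choose $\|u_t\| \leq \sqrt{t}$ with $\|g_t(u_t)\| \leq \epsilon_\cL(\sqrt{t})$. This sequence is slowly growing and attains GEQ, so Proposition \ref{prop:main} applies.

Otherwise, since $\epsilon_\cL$ is nonincreasing, there are $\epsilon > 0$ and losses $f_k \in \cL$, $k = 1,2,3,\dots$, such that every subgradient of $f_k$ on the ball of radius $k$ has norm at least $\epsilon$. Let $x_k$ minimize $f_k(x) + \frac{L}{2k}\|x\|^2$. Then $p_k = -Lx_k/k \in \partial f_k(x_k)$. As $\|p_k\| \leq L$, we have $\|x_k\| \leq k$, and therefore $\|p_k\| \geq \epsilon$. For $g \in \partial f_k(\theta)$, monotonicity gives $(g - p_k)^\T(\theta + kp_k/L) \geq 0$, so
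\[
g^\T p_k \geq \epsilon^2 - 2L^2\|\theta\|/k.
\]
Let $p$ be a limit point of the $p_k$. It follows that for every $r$ there is a loss in $\cL$ all of whose subgradients on the ball of radius $r$ satisfy $g^\T p \geq \epsilon^2/2$.

Given $\ell_1,\dots,\ell_{t-1}$, choose $r_t$ with $\P(\|\theta_t\| > r_t) \leq 2^{-t}$, and let $\ell_t$ be such a loss for the radius $r_t$. By the Borel--Cantelli lemma, almost surely $g_t(\theta_t)^\T p \geq \epsilon^2/2$ for all large $t$. Hence $\liminf_T \|\bar g_T\| \geq \epsilon^2/(2L)$.

\subsection{Proof of Proposition \ref{prop:threshold}}
\label{app:threshold}

\paragraph{Upper bounds.}
The first case is \eqref{eq:smooth}, and the third is \eqref{eq:tiltbound} with tilts $(0,Lh)$. Let $\eta = 2/\beta$ and $T \geq 2$. Apply Lemma \ref{lem:smooth} with $\gamma = T^{-1/3}$ and $\kappa = (1-\gamma)\eta$. In each round, either $\|\theta_{t+1}\| \leq h/\gamma + \eta L$, or
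\[
\|\theta_{t+1}\|^2 \leq \|\theta_t\|^2 + \eta(\eta - \kappa)\|g_t(\theta_t)\|^2 \leq \|\theta_t\|^2 + \gamma\eta^2L^2.
\]
Summing from the last round of the first kind, or from the start if there is none, gives
\[
\|\theta_{T+1}\| \leq \max\{\|\theta_1\|, \, hT^{1/3} + \eta L\} + \eta LT^{1/3}.
\]
Now apply \eqref{eq:gd}.

\paragraph{Lower bounds.}
Replacing $\ell(\theta)$ by $\ell(c\theta)/(\beta c^2)$ with $c = L/(2\beta)$ rescales the iterates and the horizon by $1/c$, and replaces $\eta$ by $\eta\beta$. We may thus assume $\beta = 1$ and $L = 2$. Write $R_t = \|\theta_t\|$. By \eqref{eq:gd}, it suffices to make $R_{T+1}$ grow like $T^{1/2}$ or $T^{1/3}$, respectively.

Let $\eta > 2$ and $R_1 \geq 1$. As $d \geq 2$, we can pick a unit vector $v$ with $v^\T\theta_t = 1$. The loss $\ell_t(\theta) = H_1(v^\T\theta)$ meets all the hypotheses and has gradient $v$ at $\theta_t$. Hence $R_{t+1}^2 = R_t^2 + \eta(\eta-2)$.

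Let $\eta = 2$ and $R_1 \geq \max\{2,h\}$. Given $R = R_t \geq R_1$, set
\[
u = \frac{h}{R} \leq \min\Big\{1, \frac{h}{2}\Big\}, \qquad \epsilon = \frac{u^2}{2h} = \frac{u}{2R} \leq \min\Big\{\frac14, \frac{h}{2}\Big\}.
\]
Choose orthonormal coordinates $\theta = (x,y) \in \R^{d-1} \times \R$ in which $\theta_t$ has $y = 1-u$, and let
\[
\ell_t(x,y) = H_\epsilon(\|x\|) + H_1(y+u).
\]
The gradient in $x$ is the projection of $x$ onto the ball of radius $\epsilon$, so this loss is convex, $1$-smooth, and $2$-Lipschitz. To check that it is restorative, note that
\[
\nabla\ell_t(\theta)^\T\theta = \|x\|\min\{\|x\|,\epsilon\} + yH_1'(y+u).
\]
The second term is negative only for $-u < y < 0$, where it equals $y(y+u) \geq -u^2/4$. For such $y$, the condition $\|\theta\| > h$ implies $\|x\| > h/2 \geq \epsilon$, so the first term is at least $\epsilon h/2 = u^2/4$. Thus $\ell_t$ is $(h,0)$-restorative.

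At $\theta_t$, the gradient $g$ has last coordinate $1$, and $g^\T\theta_t \leq \epsilon R + 1 - u = 1 - u/2$. Therefore
\[
R_{t+1}^2 = R_t^2 - 4g^\T\theta_t + 4\|g\|^2 \geq R_t^2 + 2h/R_t.
\]
In particular $R_{t+1} \geq R_t$, so the construction can be repeated, and $R_{t+1}^3 \geq R_tR_{t+1}^2 \geq R_t^3 + 2h$. Hence $R_{T+1} \geq (2hT)^{1/3}$.

\subsection{Proof of Proposition \ref{prop:steps}}
\label{app:steps}

Suppose $X_T = \sum_{t \leq T} x_t = o(T^p)$ and $p + q > 0$. Summation by parts gives
\[
\sum_{t \leq T} t^q x_t = T^qX_T + \sum_{t < T} \big(t^q - (t+1)^q\big)X_t = o(T^{p+q}).
\]
Using this with $(p,q) = (1,-\alpha)$ and with $(p,q) = (1-\alpha,\alpha)$, we find that for any vectors $x_t$,
\begin{equation}
\label{eq:weights}
\sum_{t \leq T} x_t = o(T) \iff \sum_{t \leq T} \eta_t x_t = o(T^{1-\alpha}).
\end{equation}
Taking $x_t = g_t(\theta_t)$ shows that GD attains GEQ exactly when $\|\theta_t\| = o(t^{1-\alpha})$. This proves necessity, with $u_t = \theta_t$.

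For sufficiency, apply Lemma \ref{lem:abel} with $p_t = \eta_tg_t(\theta_t)$, $q_t = \eta_tg_t(u_t)$, and $c_t = 2L\eta_t\|u_t\|$, as permitted by \eqref{eq:mono}. By \eqref{eq:weights}, $\|Q_t\| = o(t^{1-\alpha})$. Each summand in the lemma is then $o(t^{1-2\alpha})$, and as $\alpha < 1$, their sum is $o(T^{2-2\alpha})$. Hence $\|\theta_{T+1}\| = o(T^{1-\alpha})$.

\section{Constraints}
\label{app:constr}

Let $C \subseteq \R^d$ be nonempty, closed, and convex, with normal cone $N_C$. Projected gradient descent starts at $z_1 = \theta_1 \in C$, sets $z_{t+1} = \theta_t - \eta g_t(\theta_t)$, and lets $\theta_{t+1}$ be the projection of $z_{t+1}$ onto $C$. Put $n_t = (z_t - \theta_t)/\eta \in N_C(\theta_t)$. Following \cite{AJT25}, the method attains constrained equilibrium if the average of $\tilde g_t = g_t(\theta_t) + n_t$ tends to zero.

\begin{proposition}
Let each $\ell_t$ be convex and $L$-Lipschitz. Projected gradient descent attains constrained equilibrium if and only if there are a slowly growing sequence $u_t \in C$ and a bounded sequence $\nu_t \in N_C(u_t)$ such that the average of $a_t = g_t(u_t) + \nu_t$ tends to zero.
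\end{proposition}

\begin{proof}
We have $z_{t+1} = z_t - \eta\tilde g_t$. Also $\|n_t\| \leq L$, because $\theta_{t+1}$ is at least as close to $z_{t+1}$ as $\theta_t$ is. So constrained equilibrium is equivalent to $\|z_t\| = o(t)$. When it holds, take $u_t = \theta_t$ and $\nu_t = n_t$.

Conversely, let $M$ bound $\|\tilde g_t - a_t\|$ for all $t$. Subgradients and normal cones are monotone, so $(\tilde g_t - a_t)^\T(\theta_t - u_t) \geq 0$. Thus $(\tilde g_t - a_t)^\T z_t \geq -M(\|u_t\| + \eta L)$. Lemma \ref{lem:abel}, with $x_t = z_t$, $p_t = \eta\tilde g_t$, and $q_t = \eta a_t$, gives $\|z_{T+1}\| = o(T)$.
\end{proof}

\end{document}
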